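# THE ERROR-HALVING TIME OF THE BEST POSITIVE-DEFINITE AND SKEW-HERMITIAN SPLITTING FOR SECTORIAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive-definite and skew-Hermitian splitting (PSS) iteration of Bai, Golub, Lu, and Yin converges for every skew-Hermitian splitting matrix and every positive shift. We ask how many steps the best choice of both needs to halve every initial error. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hermitian part of the coefficient matrix, and let $K$ solve $K\sum_j\min\{1,K\lambda_1/\lambda_j\}=n$. In the weighted norm in which the iteration contracts, the answer is $K$, up to factors depending only on the angle of a sector containing the field of values. In the Euclidean norm the same lower bound holds and is attained up to a further factor $\log(2K)$, which is not needed when the ratios $\lambda_{2j}/\lambda_j$ are bounded. For uniformly coercive convection-diffusion problems with mesh size $h$, the optimal order is $h^{-2/3}$, $h^{-1}/\sqrt{\log(1/h)}$, and $h^{-1}$ in one, two, and three dimensions. The results count steps of the stationary iteration with exact solves, and the splittings attaining them are in general dense.

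**Key words.** positive-definite matrix, skew-Hermitian matrix, splitting iteration method, lower bound, optimal splitting, resolvent estimate

**AMS subject classifications.** 65F10, 15A60, 65N22

## 1. Introduction.

Consider a system of linear equations
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\tag{1}$$
whose matrix is positive definite. That is, $H=\frac12(A+A^*)$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put $\kappa=\lambda_n/\lambda_1$. The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub, and Ng [4] solves (1) with contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its normal and skew-Hermitian (NSS) variant appears in [5].

Bai, Golub, Lu, and Yin [3] showed that normality can be dropped. Any skew-Hermitian $S$ gives a *positive-definite and skew-Hermitian splitting* (PSS) $A=P+S$, and any $\alpha>0$ gives the iteration
$$\begin{cases}(\alpha I+P)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-P)x^{(k+\frac12)}+b.\end{cases}\tag{2}$$
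Its iteration matrix $M$ and a matrix $T$ similar to it are
$$M=(\alpha I+S)^{-1}(\alpha I-P)(\alpha I+P)^{-1}(\alpha I-S),\qquad T=(\alpha I+S)M(\alpha I+S)^{-1}.$$
Write $\|\cdot\|$ for the Euclidean norm. It is proved in [3] that $\|T\|<1$, so (2) contracts in the *splitting norm* $\|(\alpha I+S)x\|$. The triangular and block triangular splittings (TSS and BTSS) of [3] are special cases. After their Theorem 2.3, the authors of [3] pose the problems of selecting $S$ and $\alpha$.

Later work has optimized the parameters of a given splitting [2, 6] and enlarged the family of splittings [10, 12]. Bertaccini, Golub, Serra Capizzano, and Tablino Possio [7] observed that the skew-Hermitian half-step can make HSS faster than its contraction factor predicts. We know of no published result that says how much can be gained when $S$ is free.

We answer this question for the time needed to halve the error. Define
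$$k_s(A)=\min\{k:\|T^k\|\le\tfrac12\text{ for some }S,\alpha\},\qquad k_2(A)=\min\{k:\|M^k\|\le\tfrac12\text{ for some }S,\alpha\}.$$
Let $K$ be the unique positive solution of
$$K\,N(K\lambda_1)=n,\qquad\text{where}\quad N(t)=\sum_{j=1}^n\min\{1,t/\lambda_j\}.\tag{3}$$
The left side increases with $K$, and evaluating it at $1$, $n$, and $\sqrt\kappa$ shows that $1\le K\le\min\{n,\sqrt\kappa\}$. We also use
$$\beta=\|H^{-1/2}AH^{-1/2}\|,\qquad B=\max_{1\le j\le n/2}\lambda_{2j}/\lambda_j\quad(B=1\text{ if }n=1).$$
The number $\beta$ is the secant of the half-angle of the smallest sector, symmetric about the positive axis, that contains the field of values of $A$. It equals $1$ when $A$ is Hermitian.

Our main result is that there is an absolute constant $C$ such that every positive-definite $A$ satisfies
$$\frac K{4\beta}\le k_s(A)\le C\beta^2K,\qquad \frac K{4\beta}\le k_2(A)\le C\beta^2K\min\{B,\log(2K)\}.\tag{4}$$
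See Corollary 2.3 and Theorem 3.7. For bounded $\beta$, the best PSS iteration is therefore governed by the distribution of the eigenvalues of $H$, and $K$ may stay bounded while $\kappa\to\infty$.

For uniformly coercive convection-diffusion problems in $d$ dimensions, (4) gives the following orders.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| HSS bound of [4] | $h^{-1}$ | $h^{-1}$ | $h^{-1}$ |
| Best PSS iteration | $h^{-2/3}$ | $h^{-1}/\sqrt{\log(1/h)}$ | $h^{-1}$ |

The construction borrows three ideas. Lelièvre, Nier, and Pavliotis [11] accelerate a dissipative linear flow with a skew-symmetric term, using a basis in which the damping has constant diagonal; see also Arnold and Signorello [1]. Resolvent tests for observability are developed by Burq and Zworski [8] and Miller [13]. The cutoff argument that turns a resolvent bound into decay follows Helffer and Sjöstrand [9] and Wei [15]. In [1, 11] the skew-symmetric term may be as large as one likes. Here $S$ enters both half-steps, and only about $K$ steps are available, usually far fewer than $n$. We therefore mix the eigenvectors of $H$ in groups of size $O(K)$.

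Section 2 proves the lower bounds, and section 3 constructs the splittings. Section 4 treats model problems, including the test problems of [3]. Section 5 lists what remains open.

## 2. A lower bound for all splittings.

Replacing $(A,S,\alpha)$ by $(A/\alpha,S/\alpha,1)$ changes none of $M$, $T$, $K$, and $\beta$, so we may take $\alpha=1$ in proofs. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. The contraction properties in the first lemma are those of [3].

**LEMMA 2.1.** *Let $\alpha=1$, $X=(I+S)^{-1}$, $Y=(I+P)^{-1}$, and $Q=(I-S)X$. Then $Q$ is unitary, the matrices $X$, $Y$, $T$ have norm at most one, and*
$$I-T=2YAX,\qquad T+Q=2YQ,\qquad\|Y\|_*\le\operatorname{tr}(I+H)^{-1}.\tag{5}$$

*Proof.* The Hermitian part of $P$ is $H$. Hence
$$\|(I\pm S)y\|^2=\|y\|^2+\|Sy\|^2,\qquad\|(I\pm P)y\|^2=\|y\|^2+\|Py\|^2\pm2y^*Hy,\tag{6}$$
which gives the first assertions. The two identities in (5) follow from $T=Y(I-P)(I-S)X=(2Y-I)Q$.

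Put $D=(I+H)^{-1/2}$. The matrix $\Gamma=D(P-H)D$ is skew-Hermitian, and $Y=D(I+\Gamma)^{-1}D$. Therefore $\|Y\|_*\le\|D\|_F^2$. $\square$

**THEOREM 2.2.** *Let $A$ be positive definite, with smallest singular value $\sigma$. For every skew-Hermitian $S$, every $\alpha>0$, and every $k\ge1$,*
$$\min\{\|M^k\|,\|T^k\|\}\ \ge\ 1-2k\min\Big\{\frac\sigma\alpha,\ \frac1n\sum_{j=1}^n\frac{\alpha}{\alpha+\lambda_j}\Big\}.\tag{7}$$

*Proof.* Let $\alpha=1$. Choose a unit vector $v$ with $\|Av\|=\sigma$, and put $z=X^{-1}v$, so that $\|z\|\ge1$. By (5),
$$\|(I-T^k)z\|=\Big\|2\sum_{j=0}^{k-1}T^jYAv\Big\|\le2k\sigma .$$
Also $(I-M^k)v=X(I-T^k)z$. Thus both $\|T^k\|$ and $\|M^k\|$ are at least $1-2k\sigma$.

Next put $U=-Q$. Telescoping gives
$$T^k-U^k=\sum_{j=0}^{k-1}T^j(2YQ)U^{k-1-j},$$
so $\|T^k-U^k\|_*\le2k\|Y\|_*$. Consequently
$$|\operatorname{tr}(U^{-k}T^k)|\ge n-2k\operatorname{tr}(I+H)^{-1}.$$
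Since $M=XTX^{-1}$ and $X$ commutes with $U$, this trace equals $\operatorname{tr}(U^{-k}M^k)$. Its modulus is therefore at most $n\min\{\|M^k\|,\|T^k\|\}$. $\square$

The theorem describes two obstructions. If $\alpha$ is large, one error component hardly changes. If $\alpha$ is small, $T$ is close to a unitary matrix on average. The use of the trace makes the second obstruction independent of the conditioning of $\alpha I+S$.

**COROLLARY 2.3.** *For every positive-definite $A$,*
$$\min\{k_s(A),k_2(A)\}\ \ge\ \max\Big\{\frac K{4\beta},\ \frac14\sqrt{\frac n{\sigma\operatorname{tr}H^{-1}}}\Big\}.\tag{8}$$

*Proof.* Suppose that the left side of (7) is at most $\frac12$. Then $\alpha\le4k\sigma$ and $n\le4kN(\alpha)$, so
$$n\le4kN(4k\sigma).$$
The second bound follows from $N(t)\le t\operatorname{tr}H^{-1}$.

For the first, write $A=H^{1/2}(I+\Gamma)H^{1/2}$ with $\Gamma$ skew-Hermitian, so that $\beta^2=1+\|\Gamma\|^2$. The Hermitian part of $A^{-1}$ is
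$$H^{-1/2}(I-\Gamma^2)^{-1}H^{-1/2}\succeq\beta^{-2}H^{-1},$$
and hence $\sigma\le\beta^2\lambda_1$. Since $N(\beta t)\le\beta N(t)$, we obtain $n\le4k\beta\,N(4k\beta\lambda_1)$. By (3), $4k\beta\ge K$. $\square$

These bounds apply in particular to TSS and BTSS, for every ordering and every block partition.

We remark that no improvement on the HSS bound can be read off from $\|T\|$. Apply (6) to unit eigenvectors $y$ of $H$ and use $\|Py\|\ge y^*Hy$. After undoing the scaling, this gives, for every splitting,
$$\|T\|\ge\max_j\frac{|\alpha-\lambda_j|}{\alpha+\lambda_j}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
To attain (8) we must therefore estimate many steps at once.

## 3. Splittings that attain the bound.

In this section $u\lesssim v$ means that $u\le Cv$ with an absolute constant $C$.

We first state a property of $H$ and $S$ that implies fast convergence. For real $c,s$ with $c^2+s^2=1$, consider the equation
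$$is(I-S^2)y+(cI+isS)r=(I-S)f.\tag{9}$$
Given $\ell\ge1$, we call the pair $(H,S)$ *$\ell$-observable* if, for all such $c,s$, every solution $(y,r,f)$ of (9) satisfies
$$\|(I-S)y+r\|\le C_0\sqrt\ell\,E,\qquad\text{where}\quad E^2=y^*Hy+r^*H^{-1}r+\ell\|f\|^2.\tag{10}$$
Here $C_0$ is an absolute constant, chosen large enough for Lemma 3.5 below. The property is preserved by simultaneous unitary similarity and by direct sums.

**LEMMA 3.1.** *Let $\alpha=1$ and let $(H,S)$ be $\ell$-observable. Then $\|T^k\|\le\frac12$ for some $k\lesssim\beta^2\ell$.*

*Proof.* Take $z\in\mathbb C^n$ and $\zeta=e^{2i\phi}$ with $\phi$ real. Put
$$y=YQz,\qquad r=Ay,\qquad f=\tfrac12e^{-i\phi}(\zeta I-T)z.$$
Then
$$Qz=(I+P)y=(I-S)y+r,\qquad Tz=(I-P)y=(I+S)y-r.$$
Since $(I-S)z=(I+S)Qz$, it follows that
$$(I-S)(\zeta I-T)z=(\zeta-1)(I-S^2)y+\big((\zeta+1)I+(\zeta-1)S\big)r.$$
This is (9) with $c=\cos\phi$ and $s=\sin\phi$.

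By (6), $4y^*Hy=\|z\|^2-\|Tz\|^2\le4\|z\|\|f\|$. Moreover $r^*H^{-1}r\le\beta^2y^*Hy$. Thus (10) gives
$$\|z\|^2\le C_0^2\ell\big(2\beta^2\|z\|\|f\|+\ell\|f\|^2\big).$$
Hence there is $\Lambda\lesssim\beta^2\ell$ such that $\|z\|\le\Lambda\|(\zeta I-T)z\|$ for all $z$ and all $|\zeta|=1$.

By Parseval's identity, every finitely supported sequence of vectors $(u_j)_{j\in\mathbb Z}$ then satisfies
$$\sum_j\|u_j\|^2\le\Lambda^2\sum_j\|u_{j+1}-Tu_j\|^2.$$
Take $u_j=\min\{j,2m-j\}\,T^jz$ for $0\le j\le2m$, and $u_j=0$ otherwise. As $T$ is a contraction, the left side is at least $\frac23m^3\|T^{2m}z\|^2$, and the right side is at most $2m\Lambda^2\|z\|^2$. So $\|T^{2m}\|\le\sqrt3\,\Lambda/m$, and we choose $m=\lceil2\sqrt3\,\Lambda\rceil$. $\square$

We now define the matrix that mixes a group of $p$ eigenvectors. Let $\varphi(x)=\sqrt x-\sqrt{1-x}$, and for $1\le j,\nu\le p$ put
$$\mu_j=\varphi\Big(\frac j{p+1}\Big),\qquad(\psi_j)_\nu=\frac1{\sqrt p}\,e^{\pi i\nu(2j-p-1)/p},\qquad J_p=i\sum_{j=1}^p\mu_j\psi_j\psi_j^*.$$
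The vectors $\psi_j$ are orthonormal, $\overline{\psi_j}=\psi_{p+1-j}$, and $\mu_{p+1-j}=-\mu_j$. Thus $J_p$ is real and skew-symmetric, with $\|J_p\|\le1$. Since $\varphi'\ge1$,
$$|\mu_j-\mu_{j'}|\ge|j-j'|/(p+1).\tag{11}$$
The points $\mu_j$ thin out near $\pm1$. With equally spaced points, the next estimate would lose a factor $\log p$.

**LEMMA 3.2.** *For every index $j_0$ and every real $t$,*
$$\Big|\sum_{j\ne j_0}\frac{e^{ijt}}{\mu_j-\mu_{j_0}}\Big|\lesssim p.$$

*Proof.* By symmetry we may assume that $x_0=j_0/(p+1)\le\frac12$ and $0\le t\le\pi$. For $m\ge1$ put
$$a_m=(\mu_{j_0+m}-\mu_{j_0})^{-1},\qquad b_m=(\mu_{j_0}-\mu_{j_0-m})^{-1},$$
with the value $0$ when the index is out of range. The modulus of the sum is at most
$$\Big|\sum_m(a_m+b_m)\sin mt\Big|+\sum_m|a_m-b_m|.$$

The sequence $a_m+b_m$ is nonincreasing, and by (11) it is at most $2(p+1)/m$. The sine sum vanishes for $t=0$. For $t>0$, its terms with $m\le1/t$ contribute at most $2(p+1)$. By summation by parts, the others contribute at most $2(p+1)t/\sin(t/2)\le2\pi(p+1)$.

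For the second sum, first let $m\le j_0/2$. On $[x_0/2,3x_0/2]$ we have $\varphi'\gtrsim x_0^{-1/2}$ and $|\varphi''|\lesssim x_0^{-3/2}$. Hence
$$|a_m-b_m|=a_mb_m\,|\mu_{j_0+m}-2\mu_{j_0}+\mu_{j_0-m}|\lesssim x_0^{-1/2},$$
and these terms have sum $\lesssim j_0x_0^{-1/2}\le p+1$. For $m>j_0/2$ and indices in range,
$$|\mu_{j_0\pm m}-\mu_{j_0}|\ge\frac{|\sqrt{j_0\pm m}-\sqrt{j_0}|}{\sqrt{p+1}}\ge\frac14\sqrt{\frac m{p+1}}.$$
These terms have sum at most $8\sum_{m\le p}\sqrt{(p+1)/m}\le16(p+1)$. $\square$

In the next three lemmas, $G=\operatorname{diag}(g_1,\dots,g_p)$ has positive diagonal entries and $1\le\operatorname{tr}G\le7$.

**LEMMA 3.3.** *If $\omega\in\mathbb R$ and $(\omega I+iJ_p)w=G^{1/2}\eta+\tilde f$, then*
$$\|w\|\lesssim\sqrt p\,\big(\|\eta\|+\|G^{1/2}w\|\big)+p\|\tilde f\|.$$

*Proof.* Let $\mu_{j_0}$ be a point nearest to $\omega$, and put $\delta=|\omega-\mu_{j_0}|$. Then $|\omega-\mu_j|\ge\frac12|\mu_j-\mu_{j_0}|$ for all $j$. Define
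$$R=\sum_j\frac{\psi_j\psi_j^*}{\omega-\mu_j},$$
where the term $j=j_0$ is omitted if $\delta\le1/(p+1)$. By (11), $\|R\|_F\lesssim p$. Since $\psi_j^*G\psi_j=\operatorname{tr}G/p$ for every $j$,
$$\|RG^{1/2}\|_F^2=\|G^{1/2}R\|_F^2=\frac{\operatorname{tr}G}p\,\|R\|_F^2\lesssim p.$$
If $\delta>1/(p+1)$, then $w=RG^{1/2}\eta+R\tilde f$, and the claim follows.

Otherwise, for some scalar $\xi$,
$$w=\xi\psi_{j_0}+RG^{1/2}\eta+R\tilde f.\tag{12}$$
In this case (11) gives
$$\sum_{j\ne j_0}\Big|\frac1{\omega-\mu_j}-\frac1{\mu_{j_0}-\mu_j}\Big|\le\sum_{j\ne j_0}\frac{2\delta}{|\mu_j-\mu_{j_0}|^2}\lesssim p.$$
Each entry of $R$ has modulus $p^{-1}|\sum_{j\ne j_0}e^{ijt}/(\omega-\mu_j)|$ for some $t$. By the last display and Lemma 3.2, these entries are bounded by an absolute constant. Therefore $\|G^{1/2}RG^{1/2}\|_F\lesssim\operatorname{tr}G\lesssim1$.

Multiplying (12) by $G^{1/2}$ now yields
$$\frac{|\xi|}{\sqrt p}\le|\xi|\,\|G^{1/2}\psi_{j_0}\|\lesssim\|G^{1/2}w\|+\|\eta\|+\sqrt p\,\|\tilde f\|.$$
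Substitution in (12) completes the proof. $\square$

**LEMMA 3.4.** *Every solution of* (9) *with $S=J_p$ satisfies*
$$\|y\|+\|r\|\lesssim\sqrt p\,\big(\|G^{-1/2}y\|+\|G^{1/2}r\|\big)+p\|f\|.\tag{13}$$
*If $|s|\le|c|/2$, it also satisfies*
$$\|r\|\lesssim\|y\|+\|f\|.\tag{14}$$

*Proof.* Note that $\|y\|\le\sqrt7\,\|G^{-1/2}y\|$. If $|s|\le|c|/2$, then $\|(cI+isJ_p)^{-1}\|\le2/|c|\le\sqrt5$. This gives (14), and hence (13).

Otherwise $|s|>1/\sqrt5$, and $\omega=c/s$ lies in $(-2,2)$. Put $w=r-i(\omega I-iJ_p)y$. Because
$$I-J_p^2=(1+\omega^2)I-(\omega I+iJ_p)(\omega I-iJ_p),$$
equation (9) becomes
$$(\omega I+iJ_p)w=-i(1+\omega^2)y+s^{-1}(I-J_p)f.$$
Lemma 3.3 and the bound $\|w-r\|\le3\|y\|$ give (13). $\square$

Our splittings are direct sums of three kinds of blocks. In the third kind, three eigenvalues lying on both sides of the shift do the work of one eigenvalue equal to the shift. This lets eigenvalues of very different sizes contribute for a single $\alpha$.

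**LEMMA 3.5.** *Let $\ell\ge1$ and $p\le12\ell$. For a sufficiently large absolute constant $C_0$, the following pairs are $\ell$-observable.*

(I) *$H=(\lambda)$ with $1/\ell\le\lambda\le\ell$, and $S=(0)$.*

(II) *$H=G^{-1}$ and $S=J_p$.*

(III) *Suppose that $g_1=1$, that $0<a\le1\le\min\{a',a''\}$, and that $a'/a\le\ell$. Denote the standard basis of $\mathbb C^{p+2}$ by $e_1,\dots,e_p,e_u,e_v$. The matrix $H$ has the eigenpairs*
$$\Big(a,\frac{e_1+e_u}{\sqrt2}\Big),\quad(a',e_v),\quad\Big(a'',\frac{e_1-e_u}{\sqrt2}\Big),\quad(1/g_j,e_j)\ \ (2\le j\le p),$$
*and*
$$S=J_p\oplus\begin{bmatrix}0&-\tau\\ \tau&0\end{bmatrix},\qquad\tau=\sqrt{a'}.$$

*Proof.* In case (I), both $|y|$ and $|r|$ are at most $\sqrt\ell\,E$. Case (II) follows from (13).

In case (III), the definition of $E$ gives $\|f\|\le E/\sqrt\ell$ and
$$\begin{gathered}|y_1+y_u|\lesssim E/\sqrt a,\qquad|y_1-y_u|\lesssim E,\qquad|r_1+r_u|\lesssim E,\\ |y_v|\le E/\tau,\qquad|r_v|\le\tau E,\qquad\sum_{j=2}^p\big(|y_j|^2/g_j+g_j|r_j|^2\big)\le E^2.\end{gathered}\tag{15}$$
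Let $\hat y,\hat r,\hat f$ consist of the first $p$ components of $y,r,f$. They satisfy (9) with $J_p$ in place of $S$. The last two components of $(I-S)y+r$ are $y_u+\tau y_v+r_u$ and $y_v-\tau y_u+r_v$. As $\tau\ge1$,
$$\|(I-S)y+r\|\lesssim\|\hat y\|+\|\hat r\|+\tau(E+|y_u|)+|r_u|.\tag{16}$$

Suppose first that $|s|>|c|/2$, so that $|s|>1/\sqrt5$. The last two rows of (9) are
$$\begin{aligned}is(1+\tau^2)y_u+cr_u-is\tau r_v&=f_u+\tau f_v,\\ is(1+\tau^2)y_v+cr_v+is\tau r_u&=f_v-\tau f_u.\end{aligned}$$
With (15), the second row gives $|r_u|\lesssim E$, and then the first gives $|y_u|\lesssim E$. By (15) again, $|y_1|+|r_1|\lesssim E$. Since $g_1=1$, we have $\|G^{-1/2}\hat y\|+\|G^{1/2}\hat r\|\lesssim E$, and (13) gives $\|\hat y\|+\|\hat r\|\lesssim\sqrt\ell\,E$. As $\tau\le\sqrt\ell$, (16) implies (10).

Suppose now that $|s|\le|c|/2$. By (15), $\|\hat y\|+|y_u|\lesssim E/\sqrt a$. Then (14) gives $\|\hat r\|\lesssim E/\sqrt a$, and (15) gives $|r_u|\lesssim E/\sqrt a$. The right side of (16) is thus $\lesssim\tau E/\sqrt a\le\sqrt\ell\,E$. $\square$

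It remains to distribute the eigenvalues of $H/\alpha$ among such blocks. Once this is done, $H/\alpha$ is unitarily similar to the direct sum of the Hermitian matrices of the blocks. The same similarity defines $S/\alpha$. If $H$ is real, the similarity can be taken real, and then $S$ is real.

We use an elementary fact. Suppose that at most $n$ numbers in $(0,1]$ are sorted in decreasing order and dealt cyclically into $t$ groups. Then each group has at most $n/t+1$ members. Any two group sums differ by at most $1$, by telescoping, so each sum is within $1$ of their mean.

**LEMMA 3.6.** *Let $\alpha\ge\lambda_1$, and suppose that $W(\alpha)=\sum_{\lambda_j\ge\alpha}\alpha/\lambda_j\ge1$. If*
$$\ell\ge\max\{\alpha/\lambda_1,\ n/W(\alpha)\},$$
*then there is a skew-Hermitian $S$ with $\|S\|\le\alpha$ such that $(H/\alpha,S/\alpha)$ is $\ell$-observable.*

*Proof.* Give each eigenvalue $\lambda_j<\alpha$ a block of type (I). Write $W=W(\alpha)$, and deal the remaining numbers $\alpha/\lambda_j$ into $t=\max\{1,\lfloor W/2\rfloor\}$ groups.

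If $t=1$, the group sum lies in $[1,4)$. If $t\ge2$, the mean lies in $[2,3)$, so every sum lies in $[1,4]$. Since $t\ge W/4$, each group has at most $4n/W+1\le5\ell$ members. Use each group as the diagonal of $G$ in a block of type (II). $\square$

**THEOREM 3.7.** *There is an absolute constant $C$ such that the following hold for every positive-definite $A$.*

(a) *There are $\alpha\in[\lambda_1,K\lambda_1]$ and a skew-Hermitian $S$ with $\|S\|\le\alpha\sqrt K$ such that*
$$\|T^k\|\le2^{\,1-k/(C\beta^2K)}\qquad\text{for all }k\ge0.$$

(b) *There are $\alpha\in[\lambda_1,K\lambda_1]$ and a skew-Hermitian $S$ with $\|S\|\le\alpha$ such that*
$$\|T^k\|\le2^{\,1-k/(C\beta^2BK)}\qquad\text{for all }k\ge0.$$

*In both cases $\alpha$ and $S$ depend only on $H$, and $S$ is real if $H$ is real. Consequently the upper bounds in* (4) *hold.*

*Proof.* If $\|T^{k_0}\|\le\frac12$, then $\|T^k\|\le2^{1-k/k_0}$ for all $k$. By Lemma 3.1, it therefore suffices to make $(H/\alpha,S/\alpha)$ $\ell$-observable, with $\ell\lesssim K$ for (a) and $\ell\lesssim BK$ for (b).

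Let $m\ge1$ be the number of eigenvalues $\lambda_j\le K\lambda_1$, and put $\theta=\sum_{j>m}K\lambda_1/\lambda_j$. By (3),
$$m+\theta=n/K.$$

*Case 1: $\theta\ge m$.* Take $\alpha=K\lambda_1$. Then $W(\alpha)\ge\theta\ge\max\{1,n/(2K)\}$. Lemma 3.6 with $\ell=2K$ proves both parts.

*Case 2: $\theta<m\le2$.* Here $n<4K$. Take $\alpha=\lambda_1$, so that $W(\alpha)\ge1$. Lemma 3.6 with $\ell=4K$ proves both parts.

*Case 3: $\theta<m$ and $m\ge3$.* Here $m>n/(2K)$.

For (b), take $\alpha=\lambda_j$ with $j=\lfloor m/2\rfloor$. The eigenvalues $\lambda_j,\dots,\lambda_{2j}$ lie in $[\alpha,B\alpha]$. Hence $W(\alpha)\ge\max\{1,m/(2B)\}$, and Lemma 3.6 applies with $\ell=4BK$.

For (a), put $\ell=K$, $t=\lfloor m/3\rfloor$, and $\alpha=\lambda_t$. Then $t\ge m/5>n/(10K)$. The numbers $\alpha/\lambda_j$ with $j>m$ lie in $(0,1]$, and their sum is at most $\theta<5t$. Deal them into $t$ groups, some possibly empty. Each group has sum at most $6$ and at most $10K+1$ members.

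For $j=1,\dots,t$, form a block of type (III) in which $g_2,\dots,g_p$ are the members of the $j$th group and
$$a=\lambda_j/\alpha,\qquad a'=\lambda_{t+j}/\alpha,\qquad a''=\lambda_{2t+j}/\alpha.$$
Then $a\le1\le a'\le a''$, $a'/a\le K$, $1\le\operatorname{tr}G\le7$, and $p\le12K$, as required. The eigenvalues with $3t<j\le m$ satisfy $1\le\lambda_j/\alpha\le K$ and receive blocks of type (I). Every eigenvalue has now been used once. Since $\tau^2=a'\le K$ in each block, $\|S\|\le\alpha\sqrt K$. This proves (a).

Finally,
$$\|M^k\|\le\sqrt{1+\|S\|^2/\alpha^2}\ \|T^k\|.$$
Thus (a) gives $k_s(A)\lesssim\beta^2K$ and $k_2(A)\lesssim\beta^2K\log(2K)$, while (b) gives $k_2(A)\lesssim\beta^2BK$. $\square$

The gain over $\sqrt\kappa$ can be arbitrarily large. If a fraction $\gamma$ of the eigenvalues of $H$ lies in $[\lambda_1,2\lambda_1]$, then (3) gives $K\le2/\gamma$, whatever the other eigenvalues are.

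For Hermitian $A$, such a gain requires exactly the freedom that [3] added to [4, 5]. Indeed, if $P=A-S$ is normal, then $S$ commutes with $A$. The eigenvalues of $M$ then have moduli
$$\frac{|\alpha-\lambda_j+i\omega_j|}{|\alpha+\lambda_j-i\omega_j|}\ge\frac{|\alpha-\lambda_j|}{\alpha+\lambda_j}\qquad(\omega_j\in\mathbb R).$$
So every NSS iteration for a Hermitian matrix needs at least a constant times $\sqrt\kappa$ steps to halve every error.

## 4. Applications.

Let $L$ be the standard $(2d+1)$-point Dirichlet Laplacian on the unit cube in $\mathbb R^d$, scaled to have diagonal entries $2d$. The mesh size is $h\le\frac12$, and $n=(h^{-1}-1)^d$. We call a family of matrices $A=A_h$ *uniformly coercive* if
$$H\succeq c_0L,\qquad\|L^{-1/2}AL^{-1/2}\|\le c_1\tag{17}$$
with $c_0,c_1>0$ independent of $h$. Below, $\asymp$ denotes equality up to factors depending only on $d,c_0,c_1$.

**THEOREM 4.1.** *Under* (17),
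$$k_s(A)\asymp k_2(A)\asymp K\asymp\begin{cases}h^{-2/3},&d=1,\\ h^{-1}/\sqrt{\log(1/h)},&d=2,\\ h^{-1},&d\ge3.\end{cases}$$
*The splitting of Theorem* 3.7(b) *reduces the Euclidean norm of every error by a factor $\varepsilon\in(0,\frac12]$ in $O(K\log(1/\varepsilon))$ steps.*

*Proof.* By (17), $c_0L\preceq H\preceq c_1L$ and $\beta\le c_1/c_0$. The eigenvalues of $L$ are
$$4\sum_{\nu=1}^d\sin^2(\pi hm_\nu/2)\asymp h^2\sum_{\nu=1}^dm_\nu^2,\qquad1\le m_\nu<1/h.$$
Counting lattice points gives $\lambda_j\asymp h^2j^{2/d}$. Hence $B$ is bounded, and (4) yields $k_s(A)\asymp k_2(A)\asymp K$.

Since $1\le K\le\sqrt\kappa\asymp n^{1/d}$,
$$N(K\lambda_1)\asymp\sum_{j=1}^n\min\{1,Kj^{-2/d}\}\asymp\begin{cases}\sqrt K,&d=1,\\ K\log(2n),&d=2,\\ Kn^{1-2/d},&d\ge3.\end{cases}$$
Now solve (3) and use $n\asymp h^{-d}$. The last assertion follows from Theorem 3.7(b) and $\|M^k\|\le\sqrt2\,\|T^k\|$. $\square$

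*Example* 4.1. For the three-dimensional Poisson matrix $A=L$, the lower bound has an explicit constant. The number $6(L^{-1})_{jj}$ is the expected number of visits to node $j$ by a simple random walk started there and stopped at the boundary. It is at most the corresponding number on $\mathbb Z^3$, which is $1.5163\ldots$ by Watson's evaluation [14]. Also $\sigma=12\sin^2(\pi h/2)\le3\pi^2h^2$. The second bound in (8) therefore gives
$$k_2(L)\ge\frac1{11h}.$$
The optimal HSS iteration has
$$\|M\|=\frac{1-\tan(\pi h/2)}{1+\tan(\pi h/2)}\le e^{-\pi h},$$
so it halves every error within $\lceil0.221/h\rceil$ steps. For small $h$, no choice of splitting and shift shortens the halving time of HSS by a factor of $2.5$.

*Example* 4.2. Example 5.1 of [3] is the upwind discretization on the unit square with convection field $q\,e^{x_1+x_2}(x_1,x_2)$. Let $0\le q\le1$, and write the scaled matrix as $A=L+F$.

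Both components of the field lie in $[0,e^2]$, and the derivative of the $\nu$th component with respect to $x_\nu$ is at most $2e^2$. Along each grid line, use $\operatorname{Re}\bar z_j(z_j-z_{j-1})\ge\frac12(|z_j|^2-|z_{j-1}|^2)$ and sum by parts. This gives
$$\operatorname{Re}z^*Fz\ge-2e^2h^2\|z\|^2.$$
Moreover $\|Fz\|\le\sqrt2\,e^2h\|L^{1/2}z\|$ and $L\succeq16h^2I$. Hence (17) holds with $c_0=1-e^2/8>0$ and $c_1=4$. For these $q$, the optimal halving time has order $h^{-1}/\sqrt{\log(1/h)}$.

*Example* 4.3. Example 5.2 of [3] is a block two-by-two matrix. Its diagonal blocks have orders $9n/10$ and $n/10$. They are tridiagonal, with diagonal $2,3,4,\dots$ and off-diagonal entries $1$. Unknown $j$ of the second block is coupled to unknown $j+4n/5\ge9j$ of the first by the entries $1$ and $-j$.

Let $D$ be the diagonal of $A$. By diagonal dominance, the block diagonal part of $A$ is at least $D/3$. The off-diagonal blocks of $D^{-1/2}HD^{-1/2}$ have norm at most $1/6$. Hence $H\succeq D/6$. Each row and column of $D^{-1/2}AD^{-1/2}$ has at most four nonzero entries, all of modulus at most $1$.

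It follows that $\beta\le24$ and that $\lambda_j$ is within absolute factors of $j$. As in the case $d=2$, the optimal halving time in either norm has order $\sqrt{n/\log n}$, whereas $\sqrt\kappa$ has order $\sqrt n$.

## 5. Concluding remarks.

For matrices with field of values in a fixed sector, we have determined up to constants the least number of PSS steps that halves every error in the splitting norm. The same order holds in the Euclidean norm when $B$ is bounded. On uniformly coercive model problems, a free choice of splitting improves the order $h^{-1}$ by a power of $h$ in one dimension and by $\sqrt{\log(1/h)}$ in two. In three dimensions it gives no improvement in order.

The results have the following limits. The lower bounds concern a finite number of steps of the stationary iteration (2). They do not bound its spectral radius, and they do not cover variable shifts or Krylov acceleration. The splittings of section 3 use the eigenvectors of $H$, so they establish the sharpness of the lower bound but are not proposed as solvers.

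Four questions remain open:

1. Can a sparse $S$ attain the orders of Theorem 4.1 for $d\le2$?
2. Is the factor $\min\{B,\log(2K)\}$ in (4) necessary?
3. Where between the orders $K$ and $K\log(1/\varepsilon)$ does the optimal count lie for a small tolerance $\varepsilon$ in the splitting norm?
4. What replaces $K$ when $\beta$ is large, as it is for convection-dominated problems?
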